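\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Dob}{\mathsf{Dob}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Be}{Beta}

\title{Sharp Shape-Independent Bounds on the Contraction Rate of a Geodesic Random Walk in Nonnegative Curvature}
\author{Claude}
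\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random walk that picks a random geodesic through its current state and jumps to a uniformly distributed point of the entire geodesic. On the round $d$-sphere, it is known to converge at a rate bounded independently of $d$. We show that roundness is not needed. On every closed $d$-manifold of nonnegative sectional curvature, averaging over geodesics has norm one from $L_{(d+2)/3}$ to $L_{(d+2)/2}$. Consequently, each step of the walk multiplies the relative entropy by at most $2(d-1)/(3d)<2/3$. The spectral gap is at least $(d+2)/(3d)$, and for this nonnegative Ricci curvature suffices. Flattened spheres show that the exponents, the gap bound and the constant $2/3$ are optimal. Wasserstein contraction, in contrast, fails on ellipsoids arbitrarily close to the round sphere.
\end{abstract}

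\section{Introduction}\label{Sec:intro}

This paper concerns a random walk whose transitions consist of two draws: a uniformly random geodesic through the current state, and then a uniformly random point on that geodesic. Sch\"ar and Stier \cite{SS} proved that on the round sphere $\sph^d$ this walk contracts the Wasserstein distance at a rate of at most $7/8$, whatever the dimension. Their proof rests on the symmetries of the sphere, but the walk makes sense without any symmetry. We therefore ask: \emph{how slow can the walk become when the sphere is replaced by another convex hypersurface, or by any nonnegatively curved manifold, and which shape is the worst?}

The answer is governed by the number
\begin{equation*}
	\rho_d := \frac{2(d-1)}{3d} < \frac23 .
\end{equation*}
Our main result is a sharp norm inequality for averages over geodesics (Theorem~\ref{Thm:main}). It implies that the walk contracts relative entropy at a rate of at most $\rho_d$ on every such manifold (Corollary~\ref{Cor:entropy}). The infimum of the spectral gap over these manifolds is exactly $1-\rho_d$, and it is approached by pressing the sphere flat (Theorems~\ref{Thm:gap} and~\ref{Thm:sharp}).

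We now define the walk formally. Throughout, $M$ is a smooth, connected, compact Riemannian manifold without boundary, with dimension $d\geq2$, diameter $D$ and normalized volume measure $\nu$. Write $\sigma_x$ for the uniform distribution on the unit sphere $S_xM$ of the tangent space at $x$, and $\lambda(\mathrm{d}x,\mathrm{d}v):=\sigma_x(\mathrm{d}v)\nu(\mathrm{d}x)$ for the Liouville measure on the unit tangent bundle $SM$. Each $(x,v)\in SM$ determines the geodesic $g_{x,v}(t):=\exp_x(tv)$, and the geodesic flow $\Phi_t(x,v):=(g_{x,v}(t),\dot g_{x,v}(t))$ preserves $\lambda$.

Geodesics need not close up. Nevertheless, by Birkhoff's ergodic theorem, the weak limit
\begin{equation*}
	\omega_{x,v} := \lim_{T\to\infty}\frac1{2T}\int_{-T}^T \delta_{g_{x,v}(t)}\dd t
\end{equation*}
exists for $\lambda$-almost every $(x,v)$. We call it the \emph{uniform distribution on} $g_{x,v}$. For a closed geodesic it is normalized arc length. The transition kernel of the walk is
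\begin{equation}\label{Eq:P}
	P(x,A) := \int_{S_xM}\omega_{x,v}(A)\,\sigma_x(\mathrm{d}v),\qquad A\subseteq M \text{ Borel},
\end{equation}
at every $x$ for which the limit exists $\sigma_x$-almost everywhere. On the remaining $\nu$-null set we put $P(x,\cdot):=\nu$. For $M=\sph^d$ this is the kernel of \cite{SS}.

Section~\ref{Sec:motivation} relates the question to earlier work, and Section~\ref{Sec:BG} collects the notions and known results that we use. Our results are stated and proved in Section~\ref{Sec:main}, and Section~\ref{Sec:discussion} comments on their consequences and limitations.

\section{Motivation}\label{Sec:motivation}

On the sphere, \eqref{Eq:P} is the kernel of geodesic slice sampling \cite{GSSS} for a constant target density. That is why it was studied in \cite{SS}, where two copies of the walk are coupled by a rotation. If one hopes for similar behavior of geodesic samplers on other spaces, one should first know whether the dimension-independent rate is caused by the rotations or only proved with them.

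The existing bounds for geodesic walks on curved spaces suggest that closeness to a sphere matters. For steps of fixed length and sectional curvatures in $[k,K]$ with $k>0$, Mangoubi and Smith \cite{MS} obtain a dimension-independent Wasserstein mixing bound of order $K/k$, up to logarithms. The recent total variation bound of Jiang \cite{Jiang}, for Gaussian steps, also involves the derivative of the curvature tensor. These bounds degenerate when a convex hypersurface develops flat pieces or sharp edges. The steps of those walks are short, hence cheaper than ours, and \eqref{Eq:P} describes the limit of long steps of random length. We find that in this limit only the sign of the curvature is needed.

A related line of work concerns Hamiltonian Monte Carlo with random integration times. Its $L_2$ convergence has been quantified by hypocoercivity methods in Euclidean space \cite{LW} and on manifolds \cite{EL}. In view of this work one expects $P$ to have a spectral gap of order one, and the point of Theorem~\ref{Thm:gap} is the exact constant. Its proof uses the standard device of that theory, an auxiliary Poisson equation combined with Bochner's formula \cite{DMS,BFLS}. Entropy decay for log-concave targets on $\R^d$ was obtained recently through optimal transport, by Lu \cite{Lu} for kinetic Langevin dynamics and by Monmarch\'e and Wang \cite{MW} and Mitra, Srinivasan, Wang and Wibisono \cite{MSWW} for Hamiltonian Monte Carlo; see also \cite{LiLu}. For instance, \cite[Theorem~1]{MSWW} gives the factor $17/18$ per iteration for a suitable integration time. For the walk \eqref{Eq:P} we prove hypercontractivity, which is stronger than entropy contraction, and it leads to the optimal universal factor.

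Our last motivation comes from integral geometry. Let $Rf$ denote the average of a function $f$ over a geodesic. On the round sphere, with all measures normalized,
\begin{equation}\label{Eq:BSG}
	\norm{Rf}_{d+1}\leq\norm{f}_{(d+1)/2}.
\end{equation}
This is the Busemann--Straus--Grinberg inequality for planar sections of star bodies \cite{BS,Grinberg,Gardner}, a spherical form of the sharp X-ray transform inequality \cite{Drouot}. Theorem~\ref{Thm:main} is the counterpart of \eqref{Eq:BSG} for the whole class of nonnegatively curved manifolds. We are not aware of an earlier inequality of this kind.

Two ideas in its proof have earlier sources. Testing a conservation law against the Hessian of a transport potential is the idea behind Serre's determinant inequality for divergence-free positive tensors \cite{Serre}, and it also appears in \cite{Lu,MSWW}. Bounding a Jacobian by $\det(I+\nabla^2\psi)$ in nonnegative sectional curvature is familiar from the Alexandrov--Bakelman--Pucci method, see e.g.\ \cite{Wang}.

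\section{Background on Contraction and Optimal Transport}\label{Sec:BG}

We regard functions on $M$ as functions on $SM$ that do not depend on $v$. All norms refer to the probability measures $\nu$ and $\lambda$, and $q'$ is the exponent conjugate to $q$. For a nonnegative or integrable function $F$ on $SM$, set
\begin{equation*}
	R_TF := \frac1{2T}\int_{-T}^T F\circ\Phi_t\dd t .
\end{equation*}
For $f\in L_1(\nu)$, Birkhoff's theorem says that $R_Tf$ converges almost everywhere to the conditional expectation $Rf$ of $f$ given the flow-invariant $\sigma$-algebra. A monotone class argument gives $Rf(x,v)=\int f\dd\omega_{x,v}$ almost everywhere. Hence, for $f,h\geq 0$,
\begin{equation}\label{Eq:RR}
	\int h\,Pf\dd\nu=\int h\,Rf\dd\lambda=\int Rh\,Rf\dd\lambda .
\end{equation}
So $P$ is $\nu$-reversible and positive semidefinite, and its spectral gap is
\begin{equation}\label{Eq:gap}
	\gap(P)=1-\sup\Big\{\norm{Rf}_2^2 : \norm{f}_2=1,\ \int f\dd\nu=0\Big\}.
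\end{equation}

The \emph{Dobrushin coefficient} of $P$ is $\Dob(P):=\sup_{x\neq y}\W(P(x,\cdot),P(y,\cdot))/\dist(x,y)$, where $\W$ is the Wasserstein distance of order one. The relative entropy of a probability measure $\mu=h\nu$ is $H(\mu):=\int h\log h\dd\nu$, and the \emph{entropy contraction rate} of $P$ is
\begin{equation*}
	\eta(P):=\sup_{0<H(\mu)<\infty}\frac{H(\mu P)}{H(\mu)}\leq 1 .
\end{equation*}
By Pinsker's inequality, it controls the Wasserstein and total variation distances:
\begin{equation}\label{Eq:Pinsker}
	D^{-1}\,\W(\mu P^n,\nu)\leq\sup_A|\mu P^n(A)-\nu(A)|\leq\sqrt{\eta(P)^nH(\mu)/2}.
\end{equation}
We will repeatedly use the variational inequality
\begin{equation}\label{Eq:DV}
	\int\varphi\dd\mu\leq H(\mu)+\log\int e^{\varphi}\dd\nu .
\end{equation}

The kernel is \emph{hypercontractive} if $\norm{Pf}_q\leq\norm f_p$ for all $f$ and some $1\leq p<q<\infty$. This is known to imply $\eta(P)\leq p/q$ \cite{AG,Salez}. Indeed, if $\mu P=m\nu$, then $\norm{P(m^{1/p})}_q\leq1$, so Jensen's inequality and \eqref{Eq:DV} give
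\begin{equation}\label{Eq:hyper_entropy}
	H(\mu P)=p\int P(\log m^{1/p})\dd\mu
	\leq\frac pq\int\log\big[(P(m^{1/p}))^q\big]\dd\mu\leq\frac pq\,H(\mu).
\end{equation}

Finally, let $m$ be a probability density with respect to $\nu$. By McCann's theorem \cite{McCann}, there is a function of the form
\begin{equation}\label{Eq:psi}
	\psi(x)=\max_{y\in M}\big(\phi(y)-\tfrac12\dist(x,y)^2\big),\qquad\phi\in C(M),
\end{equation}
such that $\tau(x):=\exp_x(\nabla\psi(x))$ pushes $m\nu$ forward to $\nu$. By \eqref{Eq:psi}, $\psi$ is $D$-Lipschitz. We need three results of Cordero-Erausquin, McCann and Schmuckenschl\"ager \cite[Propositions~3.14 and~4.1, Theorem~4.2]{CMS}, whose potential is our $-\psi$.
\begin{enumerate}[(T1)]
	\item The function $\psi$ is semiconvex. At $\nu$-almost every $x$ it has a second-order Taylor expansion, with Hessian $\nabla^2\psi(x)$.
	\item At each such point, $\tau(x)$ is not in the cut locus of $x$, and $Q(x)+\nabla^2\psi(x)\geq0$. Here $Q(x)$ is the Hessian at $x$ of $\frac12\dist(\cdot,y)^2$ for $y=\tau(x)$.
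	\item For $m\nu$-almost every $x$ one has $m(x)=J(x)\det(Q(x)+\nabla^2\psi(x))$, where $J(x)$ is the Jacobian determinant of $\exp_x$ at $\nabla\psi(x)$.
\end{enumerate}
If the sectional curvature is nonnegative, the Bishop and Hessian comparison theorems, applied along the minimizing geodesic from $x$ to $\tau(x)$, give
\begin{equation}\label{Eq:comparison}
	0<J(x)\leq1,\qquad Q(x)\leq I .
\end{equation}

\section{Main Results}\label{Sec:main}

We start with the norm inequality.

\begin{theorem}\label{Thm:main}
	Let $M$ have nonnegative sectional curvature. Then for all $T>0$ and all $f\in L_{(d+2)/3}(\nu)$,
	\begin{equation}\label{Eq:main}
		\norm{R_Tf}_{(d+2)/2}\leq\Big(1+\frac DT\Big)^{d/(d+2)}\norm f_{(d+2)/3}.
	\end{equation}
	Moreover, $\norm{Rf}_q\leq\norm f_p$ for all $f\in L_p(\nu)$ whenever $p,q\in[1,\infty]$ satisfy
	\begin{equation}\label{Eq:range}
		\frac2p\leq\frac3q\qquad\text{and}\qquad\frac dp\leq1+\frac{d-1}q .
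	\end{equation}
\end{theorem}

Applying this to both factors in \eqref{Eq:RR} gives a bound for the walk.

\begin{corollary}\label{Cor:entropy}
	Let $M$ have nonnegative sectional curvature. Then $\norm{Pf}_{p/\rho_d}\leq\norm f_p$ for all $p\geq(d+2)/3$ and $f\in L_p(\nu)$. In particular, $\eta(P)\leq\rho_d<2/3$.
\end{corollary}

The corresponding bound on the spectral gap holds under a weaker hypothesis.

\begin{theorem}\label{Thm:gap}
	Let $M$ have nonnegative Ricci curvature. Then
	\begin{equation*}
		\gap(P)\geq1-\rho_d=\frac{d+2}{3d}>\frac13 .
	\end{equation*}
\end{theorem}

A single family of positively curved manifolds shows that these results are optimal.

\begin{theorem}\label{Thm:sharp}
	For $0<\eps\leq1$, let $M=\{(y,z)\in\R^d\times\R : |y|^2+z^2/\eps^2=1\}$.
	\begin{enumerate}[(a)]
		\item If $p,q\in[1,\infty]$ violate \eqref{Eq:range}, then the norm of $R\colon L_p(\nu)\to L_q(\lambda)$ tends to $\infty$ as $\eps\to0$.
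		\item For every $d\geq2$, $\lim_{\eps\to0}\gap(P)=1-\rho_d$.
		\item $\lim_{d\to\infty}\liminf_{\eps\to0}\eta(P)=2/3$.
	\end{enumerate}
\end{theorem}

Thus the supremum of $\norm R_{p\to q}$ over all $d$-manifolds of nonnegative sectional curvature is $1$ in the range \eqref{Eq:range} and infinite outside it. Our last result shows that in Corollary~\ref{Cor:entropy} one can replace neither entropy by Wasserstein distance nor sectional by Ricci curvature.

\begin{proposition}\label{Prop:limits}\leavevmode
	\begin{enumerate}[(a)]
		\item On every ellipsoid in $\R^3$ with three distinct semi-axes, $\Dob(P)=\infty$.
		\item For every $d\geq10$, there are metrics of positive Ricci curvature on $\sph^d$ for which $\eta(P)$ is arbitrarily close to $1$.
	\end{enumerate}
\end{proposition}

The proof of Theorem~\ref{Thm:main} is based on the following lemma. It provides a field of quadratic forms whose determinant dominates a given density, while its averages along long geodesics barely exceed one.

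\begin{lemma}\label{Lem:B}
	Let $M$ have nonnegative sectional curvature, and let $m>0$ be a probability density with respect to $\nu$. There is a measurable field of symmetric positive definite maps $B(x)\colon T_xM\to T_xM$ such that, with $b(x,v):=\langle v,B(x)v\rangle$ and for every $T>0$,
	\begin{equation*}
		\det B\geq m\quad\nu\text{-a.e.},\qquad R_Tb\leq1+\frac DT\quad\lambda\text{-a.e.}
	\end{equation*}
\end{lemma}

\begin{proof}
	Take $\psi$ from \eqref{Eq:psi} and put $B:=I+\nabla^2\psi$. By (T2) and \eqref{Eq:comparison}, $0\leq Q+\nabla^2\psi\leq B$ almost everywhere. The determinant is monotone on positive semidefinite matrices, so (T3) and $J\leq1$ give $\det B\geq m>0$ almost everywhere. On the exceptional null set we put $B:=I$.

	The flow preserves $\lambda$. By Fubini's theorem, for $\lambda$-almost every $(x,v)$ the point $g_{x,v}(t)$ therefore avoids the exceptional set for almost all $t$. Fix such a pair and let $u(t):=\psi(g_{x,v}(t))$. This function is $D$-Lipschitz, and by (T1) the function $u(t)+Ct^2$ is convex for some $C$. In particular $u$ is twice differentiable almost everywhere, and comparing Taylor expansions gives
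	\begin{equation*}
		u''(t)=b(\Phi_t(x,v))-1\qquad\text{for almost every }t .
	\end{equation*}
	The integral of the pointwise derivative of a nondecreasing function is at most its increment. Applying this to $u'(t)+2Ct$, we obtain
	\begin{equation*}
		2T\big(R_Tb(x,v)-1\big)=\int_{-T}^Tu''(t)\dd t\leq u'_-(T)-u'_+(-T)\leq2D .\qedhere
	\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
	First let $p=(d+2)/3$ and $q=(d+2)/2$. These exponents satisfy
	\begin{equation}\label{Eq:exponents}
		\frac q{q'}=\frac d2,\qquad q-\frac p2=p .
	\end{equation}
	Replacing $f$ by $|f|+\delta$, with $\delta\to0$ at the end, and rescaling, we may assume that $f>0$ and $\norm f_p=1$. Apply Lemma~\ref{Lem:B} to $m:=f^p$. By \eqref{Eq:exponents}, $f=(f^qb^{-d/2})^{1/q}\,b^{1/q'}$. H\"older's inequality along the geodesic thus gives, almost everywhere,
	\begin{equation}\label{Eq:Holder}
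		(R_Tf)^q\leq(R_Tb)^{d/2}\,R_T(f^qb^{-d/2})\leq\Big(1+\frac DT\Big)^{d/2}R_T(f^qb^{-d/2}).
	\end{equation}
	Computing the volume of the ellipsoid $\{w\in T_xM:\langle w,B(x)w\rangle\leq1\}$ in polar coordinates shows that
	\begin{equation}\label{Eq:ellipsoid}
		\int_{S_xM}b(x,v)^{-d/2}\,\sigma_x(\mathrm{d}v)=(\det B(x))^{-1/2}.
	\end{equation}
	We now use, in turn, the invariance of $\lambda$, the identity \eqref{Eq:ellipsoid}, the bound $\det B\geq f^p$ and \eqref{Eq:exponents}:
	\begin{equation*}
		\int R_T(f^qb^{-d/2})\dd\lambda=\int f^qb^{-d/2}\dd\lambda
		=\int\frac{f^q}{\sqrt{\det B}}\dd\nu\leq\int f^{q-p/2}\dd\nu=1 .
	\end{equation*}
	Integrating \eqref{Eq:Holder} and taking $q$-th roots proves \eqref{Eq:main}. Letting $T\to\infty$, Fatou's lemma gives $\norm{Rf}_q\leq\norm f_p$ for this pair of exponents.

	In the coordinates $(1/p,1/q)\in[0,1]^2$, the region \eqref{Eq:range} is the convex hull of
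	\begin{equation*}
		\Big(\frac3{d+2},\frac2{d+2}\Big),\quad(0,0),\quad(1,1),\quad(0,1).
	\end{equation*}
	At the last three points $R$ has norm one because it is a conditional expectation. The Riesz--Thorin theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:entropy}]
	Put $t:=3p/2$ and define $r$ by $r'=p/\rho_d=td/(d-1)$. The pair $(p,t)$ satisfies the first condition in \eqref{Eq:range} with equality, and the second one because $p\geq(d+2)/3$. The pair $(r,t')$ satisfies the second condition with equality. For this pair the first condition reads $t\geq(d+2)/d$, which holds since $t\geq(d+2)/2$. So for $f,h\geq0$, \eqref{Eq:RR} and Theorem~\ref{Thm:main} yield
	\begin{equation*}
		\int h\,Pf\dd\nu\leq\norm{Rh}_{t'}\norm{Rf}_t\leq\norm h_r\norm f_p .
	\end{equation*}
	By duality $\norm{Pf}_{p/\rho_d}\leq\norm f_p$, and \eqref{Eq:hyper_entropy} gives $\eta(P)\leq\rho_d$.
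\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:gap}]
	By density, it suffices to consider smooth $f$ in \eqref{Eq:gap}. Let $u$ be a smooth solution of $\Delta u=f$, and set $F(x,v):=d\cdot\nabla^2u(x)(v,v)$. This is the derivative along the flow of the smooth function $d\cdot\langle\nabla u(x),v\rangle$. Hence $F$ is orthogonal in $L_2(\lambda)$ to all invariant functions, and in particular to $Rf$. The second and fourth moments of $\sigma_x$ give
	\begin{equation*}
		\int F\dd\sigma_x=\Delta u=f,\qquad
		\int F^2\dd\sigma_x=\frac d{d+2}\big((\Delta u)^2+2|\nabla^2u|^2\big),
	\end{equation*}
	where $|\nabla^2u|$ is the Hilbert--Schmidt norm. By Bochner's formula,
	\begin{equation*}
		\int|\nabla^2u|^2\dd\nu=\int\big((\Delta u)^2-\mathrm{Ric}(\nabla u,\nabla u)\big)\dd\nu\leq\norm f_2^2=1 ,
	\end{equation*}
	so $\norm F_2^2\leq3d/(d+2)$. Therefore
	\begin{equation*}
		1=\Big(\int(f-Rf)F\dd\lambda\Big)^2\leq\frac{3d}{d+2}\norm{f-Rf}_2^2=\frac{3d}{d+2}\big(1-\norm{Rf}_2^2\big).\qedhere
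	\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:sharp}]
	We view $(SM,\lambda)$ as a probability space. Let $U:=|y|^2$, and let $V$ be the squared length of the component of $v$ tangent to the parallel $(d-1)$-sphere through $(y,z)$. The squared angular momentum $W:=UV$ is invariant under the flow by Clairaut's relation, and $W\leq U$.

	The variable $V$ is independent of $U$ and has the law $\Be(\frac{d-1}2,\frac12)$. Writing the two halves of $M$ as graphs over the unit ball, we see that $U$ has density proportional to $u^{d/2-1}j_\eps(u)$, where
	\begin{equation*}
		j_\eps(u):=\Big(1+\frac{\eps^2u}{1-u}\Big)^{1/2}\leq(1-u)^{-1/2}.
	\end{equation*}
	Consequently $(U,W)$ has density proportional to
	\begin{equation}\label{Eq:joint}
		j_\eps(u)\,w^{(d-3)/2}(u-w)^{-1/2},\qquad0<w<u<1 .
	\end{equation}
	By dominated convergence, this law converges in total variation as $\eps\to0$ to the one with $j_0=1$. Under the limit law,
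	\begin{equation}\label{Eq:beta}
		U\sim\Be\big(\tfrac d2,1\big),\qquad W\sim\Be\big(\tfrac{d-1}2,\tfrac32\big).
	\end{equation}

	(a) Suppose that $\norm R_{p\to q}\leq C$ along a sequence $\eps\to0$. For every invariant $G\geq0$ and every $f\geq0$ on $M$, we then have
	\begin{equation*}
		\int fG\dd\lambda=\int(Rf)\,G\dd\lambda\leq C\norm f_p\norm G_{q'}.
	\end{equation*}
	For $f=\ind_{\{U>1-\delta\}}$ and $G=\ind_{\{W>1-\delta\}}$ one has $fG=G$. For $f=\ind_{\{U<\delta\}}$ and $G=\ind_{\{W<\delta\}}$ one has $fG=f$. Letting $\eps\to0$ and using \eqref{Eq:beta}, we find a constant $C'$ such that, for all small $\delta$,
	\begin{equation*}
		\delta^{\frac32}\leq C'\delta^{\frac1p+\frac3{2q'}},\qquad
		\delta^{\frac d2}\leq C'\delta^{\frac d{2p}+\frac{d-1}{2q'}} .
	\end{equation*}
	As $\delta\to0$, these force the two conditions in \eqref{Eq:range}.

	(b) Since $W$ is invariant, $\Cov(U,W)=\Cov(RU,W)$. By \eqref{Eq:gap} and the Cauchy--Schwarz inequality,
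	\begin{equation*}
		1-\gap(P)\geq\frac{\Var(RU)}{\Var U}\geq\frac{\Cov(U,W)^2}{\Var U\,\Var W}=(\E V)^2\,\frac{\Var U}{\Var W}.
	\end{equation*}
	The variance of $\Be(\alpha,\beta)$ is $\alpha\beta/((\alpha+\beta)^2(\alpha+\beta+1))$, and $\alpha+\beta$ is the same for both laws in \eqref{Eq:beta}. The right-hand side therefore tends to
	\begin{equation*}
		\Big(\frac{d-1}d\Big)^2\,\frac{d/2}{3(d-1)/4}=\rho_d .
	\end{equation*}
	Theorem~\ref{Thm:gap} supplies the opposite bound.

	(c) Let $s$ be the arc length coordinate along the meridians. Along a geodesic, $s$ moves with energy $1/2$ in the potential $W/(2U(s))$, whose only critical point is the equator. For $0<W<1$ it thus oscillates periodically between the two parallels on which $U=W$, and this motion is determined by $W$ up to a time shift. So $RU$ is a function of $W$. As $W$ is invariant, it follows that $RU=\E(U\mid W)$. By \eqref{Eq:joint} and dominated convergence,
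	\begin{equation*}
		\lim_{\eps\to0}\E(1-U\mid W=w)=\tfrac23(1-w),\qquad0<w<1 .
	\end{equation*}
	Fix $\delta,\theta\in(0,1)$, and let $\mu$ be $\nu$ conditioned on $\{U\leq1-\delta\}$. On this event $1-W\geq\delta$, so
	\begin{equation*}
		\liminf_{\eps\to0}\int(1-U)\dd(\mu P)\geq\frac{2\delta}3,\qquad
		\lim_{\eps\to0}H(\mu)=\frac d2\log\frac1{1-\delta}.
	\end{equation*}
	We apply \eqref{Eq:DV} to $\mu P$ and the bounded function $\varphi:=\theta d(1-U)/2$. Since $e^\varphi\leq U^{-\theta d/2}$, \eqref{Eq:beta} gives $\lim_{\eps\to0}\int e^\varphi\dd\nu\leq1/(1-\theta)$. Hence
	\begin{equation*}
		\liminf_{\eps\to0}\eta(P)\geq\frac{\frac23\theta\delta+\frac2d\log(1-\theta)}{-\log(1-\delta)} .
	\end{equation*}
	If we let $d\to\infty$, and afterwards $\delta\to0$ and $\theta\to1$, this tends to $2/3$. The upper bound is Corollary~\ref{Cor:entropy}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:limits}]
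	(a) Let $x_0$ be an umbilic point, and let $\Gamma$ be the principal ellipse containing the four umbilics. It is classical that every geodesic through $x_0$ converges to the closed geodesic $\Gamma$ as $t\to\pm\infty$ \cite[Section~3.5]{Klingenberg}. So $P(x_0,\cdot)$ is the uniform distribution on $\Gamma$.

	Suppose that $\Dob(P)<L<\infty$. Let $N_r$ be the ball of radius $r$ around $x_0$, and let $A_r:=\{\dist(\cdot,\Gamma)\leq2Lr\}$. For $x\in N_r$ we have $\int\dist(y,\Gamma)P(x,\mathrm{d}y)\leq Lr$, and so $P(x,A_r)\geq1/2$ by Markov's inequality. For $d=2$, Theorem~\ref{Thm:main} gives $\norm{Rf}_2\leq\norm f_{4/3}$. With \eqref{Eq:RR} we get
	\begin{equation*}
		\tfrac12\,\nu(N_r)\leq\int R\ind_{N_r}\,R\ind_{A_r}\dd\lambda\leq\nu(N_r)^{3/4}\,\nu(A_r)^{3/4},
	\end{equation*}
	that is, $\nu(N_r)\leq16\,\nu(A_r)^3$. As $r\to0$, the left-hand side is of order $r^2$ and the right-hand side of order $r^3$, a contradiction.

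	(b) Let $k:=d-2\geq8$ and $L>1$. Pan \cite[Section~1, with $n=2$]{Pan} showed that the doubly warped product $\mathrm{d}r^2+a(r)^2g_{\sph^k}+c(r)^2g_{\sph^1}$ over $r\in[0,\pi/2]$, with
	\begin{equation*}
		a(r)=\frac{\sin r}{(1+L^2\sin^2r)^{1/4}},\qquad c(r)=\frac L{(1+L^2\tan^2r)^{1/2}},
	\end{equation*}
	is a smooth metric on $\sph^d$ with Ricci curvature at least $1$.

	Put $A_s:=\{L\tan r\leq s\}$. Under $\nu$, the density of $r$ is proportional to $a^kc$. As $L\to\infty$, the function $L^{k/2}a^kc$ increases to the integrable function $\sin^{k/2}(r)\cot(r)$. For fixed $s$, the integral of $a^kc$ over $\{L\tan r\leq s\}$ is of order $L^{-k}$, since there $a$ is comparable to $r$ and $c$ to $L$. Thus, for each fixed $s$,
	\begin{equation}\label{Eq:As}
		-\log\nu(A_s)=\tfrac k2\log L+O(1),\qquad L\to\infty .
	\end{equation}

	Let $v_1$ be the component of $v$ along the unit vector tangent to the circle factor. The momentum $c\,v_1$ is invariant under the flow. A geodesic starting in $A_1$ with direction $v$ therefore satisfies $c\geq L|v_1|/\sqrt2$ forever, so it stays in $A_s$ if $|v_1|\geq\sqrt2/s$. Hence, for almost every $x\in A_1$,
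	\begin{equation*}
		P(x,A_s)\geq\beta(s):=\sigma_x\big(|v_1|\geq\sqrt2/s\big).
	\end{equation*}
	The number $\beta(s)$ depends only on $s$ and $d$, and tends to $1$ as $s\to\infty$.

	Let $\mu$ be $\nu$ conditioned on $A_1$, so that $H(\mu)=-\log\nu(A_1)$. Applying \eqref{Eq:DV} to $\mu P$ and $\varphi:=-\ind_{A_s}\log\nu(A_s)$ gives $H(\mu P)\geq-\beta(s)\log\nu(A_s)-\log2$. By \eqref{Eq:As}, $\liminf_{L\to\infty}\eta(P)\geq\beta(s)$ for every $s$.
\end{proof}

\section{Discussion}\label{Sec:discussion}

We can now say how much the symmetry of the sphere contributes. Expanding an inequality $\norm{Rf}_q\leq\norm f_p$ to second order around $f=1$ gives $1-\gap(P)\leq(p-1)/(q-1)$. For \eqref{Eq:BSG} this ratio is $(d-1)/(2d)$, which is the eigenvalue of $P$ on quadratic spherical harmonics. For the exponents in \eqref{Eq:main} it is $\rho_d$. In high dimensions, the round sphere therefore has a gap of about $1/2$, and no change of shape within nonnegative curvature can push the gap below $1/3$.

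Unlike Wasserstein contraction, entropy contraction says nothing about a start from a single point, but very concentrated initial distributions are allowed. If $\mu$ is uniform on a ball of radius $r\leq D/3$, then $H(\mu)\leq d\log(D/r)$ by the Bishop--Gromov inequality. By \eqref{Eq:Pinsker}, in nonnegative sectional curvature the walk reaches total variation distance $\delta$ from $\nu$ within
\begin{equation*}
	O\big(\log d+\log\log(D/r)+\log(1/\delta)\big)
\end{equation*}
steps, with an absolute implied constant.

Theorem~\ref{Thm:main} also has a purely geometric consequence. Let $A\subseteq M$ be closed, and let $N\subseteq SM$ be the set of unit vectors whose geodesic never leaves $A$. Then $\ind_N\leq R\ind_A$, and so
\begin{equation*}
	\lambda(N)\leq\nu(A)^{3/2}
\end{equation*}
whenever the sectional curvature is nonnegative. The equatorial bands $\{U\geq1-\delta\}$ of flattened spheres show that the exponent $3/2$ is optimal in every dimension.

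Two questions remain open. For fixed $d$, we have shown that $\rho_d$ is the exact supremum of $1-\gap(P)$, but as a bound on $\eta(P)$ we know it to be optimal only in the limit $d\to\infty$. Also, nonnegative Ricci curvature suffices for Corollary~\ref{Cor:entropy} when $d=2$, where it is the same hypothesis, and does not suffice when $d\geq10$. We have not settled the dimensions in between.

\end{document}
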